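# A Network-Free Proof of Variance Explosion for Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Kim and Kim proved that, in stochastic environments, the variance of the policy gradient (PG) estimator of a Gaussian policy grows at least as $1/\delta$ when the discretization time scale $\delta$ tends to zero. Their argument isolates a bias parameter in the mean network and decomposes the variance of the corresponding gradient coordinate. We give a simpler proof that uses a standard deviation of the policy instead. The score of this parameter is a scaled, centered chi-square variable for every network, so the proof consists of a one-variable derivative and a one-line inequality. It improves the original bound by a factor of at least two, and the improved bound is attained.

## 1 Introduction

An agent that acts every $\delta$ seconds for $T$ seconds makes $N=T/\delta$ decisions. In the likelihood-ratio PG estimator [7], each decision contributes a random score, and the sum of the scores multiplies the return. Finer control can therefore produce noisier gradients.

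Park, Kim and Kim [3, Theorem 1] quantified this effect for Gaussian policies with a neural mean and learnable standard deviations $\sigma_1,\dots,\sigma_K$. They showed that if the return has variance at least $c>0$ once the policy's sampling noise is fixed, then the estimator $G_\theta$ satisfies

$$
\operatorname{tr}\mathbb V[G_\theta]\;\ge\;\frac{Tc}{\delta\cdot\min(\sigma_1^2,\dots,\sigma_K^2)}. \tag{1}
$$

Their proof needs a parameter whose score is determined by the sampling noise. It finds one inside the network, by writing the mean as an additive output bias plus a remainder.

We observe that each $\sigma_k$ is already such a parameter. Since the mean does not depend on $\sigma_k$, the network can be left out of the argument.

This note makes two contributions:

- We prove (1) without decomposing or differentiating the network and without the law of total variance. The proof covers every mean function, including networks with no additive output bias.
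- The same proof gives the larger bound $(2Tc/\delta)\sum_k\sigma_k^{-2}$, which we show is the best possible under these hypotheses.

## 2 Related Work

**Time discretization.** Munos [2] exhibited the variance explosion of likelihood-ratio estimators in an example, and Tallec et al. [6] studied the failure of Q-learning at small time steps. The closest work is that of Park et al. [3], whose Appendix A contains the only earlier proof of (1) that we know. We keep their idea of conditioning on the sampling noise so that one coordinate of the score becomes constant.

**Variance of PG estimators.** The score of a Gaussian standard deviation is classical and appears in Williams [7]. Zhao et al. [8] bounded the variance of the corresponding gradient coordinate from above. Preiss et al. [4] analyzed linear-quadratic systems and proved a second-moment lower bound in the scalar case. Han and Yang [1] computed exact moments for linear and polynomial systems. For general systems, they obtained an upper bound from the same expression for the standard-deviation coordinate that we use [1, Eq. (23)]. Our contribution is to use this known expression to prove (1).

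## 3 Preliminaries

We work in the setting of [3]: a Markov decision process [5] with $N=T/\delta$ decision steps, trajectory $\tau=(s_0,a_0,\dots,s_N)$ and return $R=\sum_{i=0}^{N-1}\gamma^{i\delta}r(s_i,a_i)\,\delta$. The policy and its parameters are

$$
\pi_\theta(\cdot\mid s)=\mathcal N\big(\mu_{\theta_\mu}(s),\Sigma\big),\qquad
\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2),\qquad
\theta=(\theta_\mu,\sigma_1,\dots,\sigma_K),
$$

with every $\sigma_k>0$. The PG estimator is

$$
G_\theta=R\sum_{i=0}^{N-1}\nabla_\theta\log\pi_\theta(a_i\mid s_i),
$$

and $G_{\sigma_k}$ denotes its $\sigma_k$-coordinate. The quantity $\operatorname{tr}\mathbb V[G_\theta]$ is the sum of the variances of all coordinates. A variable that is not square-integrable has variance $+\infty$.

Actions are generated from an array $\epsilon=(\epsilon_{i,k})$ of independent standard normal variables, which we call the *sampling noise*:

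$$
a_{i,k}=\mu_{\theta_\mu,k}(s_i)+\sigma_k\epsilon_{i,k}. \tag{2}
$$

This is the normalization used in the proof in [3]. The theorem statement there prints $\Sigma\epsilon_i$ for $\Sigma^{1/2}\epsilon_i$.

## 4 Variance Explosion from the Standard Deviations

We state the bound and compare the two proofs (Section 4.1), and then give an example that attains it (Section 4.2).

### 4.1 The Lower Bound

**Theorem 1.** *Suppose that $\mathbb V[R\mid\epsilon]\ge c>0$ almost surely. Then, for any mean function,*

$$
\operatorname{tr}\mathbb V[G_\theta]\;\ge\;\frac{2Tc}{\delta}\sum_{k=1}^K\frac1{\sigma_k^2}. \tag{3}
$$

*In particular, (1) holds.*

The complete proof is in Appendix A. The hypothesis says that no function of the sampling noise predicts the return with conditional mean squared error below $c$. The $\sigma_k$-coordinate of the estimator is proportional to $ZR$, where $Z$ is a centered chi-square function of the noise. Subtracting the mean $m$ of $ZR$ amounts to predicting $R$ by $m/Z$, so a variance of at least $c\,\mathbb E[Z^2]=2Nc$ remains.

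**Comparison with the original proof.** The table lists the steps of the two arguments.

| Step | Park et al. [3] | This note |
|---|---|---|
| Structure of the mean | Split into an output bias and a remainder | Not used |
| Score | Chain rule through the mean, then its derivative in the bias | Derivative of $-\log\sigma-x^2/(2\sigma^2)$ |
| Variance | Law of total variance, discard a term, apply the hypothesis | Apply the hypothesis to the centered square |
| Moment | Variance of a Gaussian sum | Variance of a chi-square variable |

The first row also affects the scope of the result. The statement in [3] does not mention an output bias, but its proof uses one. Our proof applies equally to bias-free networks and to networks that end in a $\tanh$.

### 4.2 Sharpness

Consider an environment with $\gamma=1$, a scalar initial state $s_0\sim\mathcal N(0,c/T^2)$, transitions $s_{i+1}=s_i$ and reward $r(s,a)=s$. Take the two-layer mean network $\mu_{\theta_\mu}(s)=v\tanh(ws)$, with $\theta_\mu=(v,w)\in\mathbb R^K\times\mathbb R$.

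**Proposition 2.** *In this environment, $\mathbb V[R\mid\epsilon]=c$. At $(v,w)=(0,0)$, all $\theta_\mu$-coordinates of $G_\theta$ vanish, and (3) is an equality for every $N$, $K$ and $\sigma_1,\dots,\sigma_K$.*

The computation is in Appendix B. Thus (3) cannot be improved. The example also shows that no argument using only the network's coordinates can establish (1) for all networks.

## 5 Conclusion

The variance explosion theorem of [3] follows from the standard-deviation coordinates of the estimator alone. Using them removes the network from the proof and yields the optimal bound.

**Limitations and future directions.** The original proof is already elementary, and both proofs condition on the sampling noise. The main saving is the choice of coordinate; our handling of the variance is a shorter route to the same conditional-variance inequality. Like (1), Theorem 1 concerns the plain estimator and assumes that the return is still random once the noise is fixed. Fully deterministic environments, reward-to-go estimators and learned critics need a separate analysis.

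## A Proof of Theorem 1

Fix $k$. Differentiating the Gaussian log-density and using (2) gives

$$
\frac{\partial}{\partial\sigma_k}\log\pi_\theta(a_i\mid s_i)
=\frac{(a_{i,k}-\mu_{\theta_\mu,k}(s_i))^2}{\sigma_k^3}-\frac1{\sigma_k}
=\frac{\epsilon_{i,k}^2-1}{\sigma_k}.
$$

Hence $G_{\sigma_k}=ZR/\sigma_k$, where $Z=\sum_{i=0}^{N-1}(\epsilon_{i,k}^2-1)$. This is a centered chi-square variable with $N$ degrees of freedom, so $Z\ne0$ almost surely and $\mathbb E[Z^2]=2N$.

We may assume that $ZR$ is square-integrable, since otherwise the trace is infinite. Put $m=\mathbb E[ZR]$. Given $\epsilon$, the number $m/Z$ is a constant, and the mean squared distance of a variable from any constant is at least its variance. Therefore

$$
\mathbb V[ZR]=\mathbb E\Big[Z^2\;\mathbb E\big[(R-m/Z)^2\,\big|\,\epsilon\big]\Big]\;\ge\;c\,\mathbb E[Z^2]. \tag{4}
$$

Thus $\mathbb V[G_{\sigma_k}]\ge 2Nc/\sigma_k^2$. Summing over $k$ and substituting $N=T/\delta$ proves (3). $\qquad\blacksquare$

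**Remark.** If the mean has a free additive output bias $b\in\mathbb R^K$, the $b_k$-coordinate of $G_\theta$ is $ZR/\sigma_k$ with $Z=\sum_i\epsilon_{i,k}$. Inequality (4) applies unchanged and bounds its variance below by $Nc/\sigma_k^2$. This recovers the coordinate bound of [3], which also holds when $\Sigma$ is not learned. When both $b$ and $\Sigma$ are learned, adding the two contributions replaces the constant $2$ in (3) by $3$.

## B Proof of Proposition 2

The return is $R=N\delta s_0=Ts_0\sim\mathcal N(0,c)$. It is independent of $\epsilon$, so $\mathbb V[R\mid\epsilon]=c$.

The derivatives of the mean are $\partial_v\mu=\tanh(ws)\,I$ and $\partial_w\mu=vs\,(1-\tanh^2(ws))$. Both vanish at $(v,w)=(0,0)$ for every $s$, and hence so do the $\theta_\mu$-coordinates of $G_\theta$.

For the remaining coordinates, write $G_{\sigma_k}=ZR/\sigma_k$ with $Z=\sum_i(\epsilon_{i,k}^2-1)$. Independence gives $\mathbb E[ZR]=0$ and $\mathbb E[Z^2R^2]=2Nc$. Therefore

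$$
\operatorname{tr}\mathbb V[G_\theta]=\sum_{k=1}^K\frac{2Nc}{\sigma_k^2}=\frac{2Tc}{\delta}\sum_{k=1}^K\frac1{\sigma_k^2}.\qquad\blacksquare
$$
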